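# The Exact Price of Robustness in Distance Assisted Testing of Clustered Gaussian Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance assisted testing gains power by pooling nearby hypotheses. The error guarantee of DART (Li, Sung and Xie, 2023) assumes that pooled hypotheses mostly share their status, and its authors ask for a method that drops this assumption and keeps the gain. We determine how far this is possible for independent P-values. Power is evaluated when about $s=m^{r+o(1)}$ of $m$ hypotheses, $0<r<1$, are one-sided Gaussian alternatives of mean $\mu$ filling nodes of size $K=o(s)$. A procedure that trusts the nodes has discovery threshold $\sqrt{2\log(m/s)/K}$. For procedures that control the false discovery proportion at level $\alpha$ under all super-uniform nulls and all alternatives, we prove that the sharp threshold is
$$\max\Big\{\sqrt{2\log(m/s)/K},\ \log(1/\alpha)\big/\sqrt{2\log s}\Big\}.$$
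The gain therefore stops at nodes of size of order $\log^2m$, and no distance matrix removes the second term. An algorithm with finite-sample error control attains the threshold without knowing $K$, $s$ or $\mu$, provided the nodes form a layer of its tree. We also find the exact limiting power, under both false discovery proportion and false discovery rate control. If validity is required only for unit-variance Gaussian statistics, the second term is replaced by the condition $\mu s^{1/4}\to\infty$.

**Keywords:** multiple testing, aggregation tree, false discovery rate, robustness, lower bound

## 1. Introduction

In many multiple testing problems, the alternatives are individually weak but occur in groups. Averaging $K$ independent statistics with a common mean multiplies the signal-to-noise ratio by $\sqrt K$, so a known grouping can expose very small effects.

DART (Li et al., 2023) builds such groups from a distance matrix. It arranges the hypotheses in a tree, combines the Gaussian scores within each node, and rejects the members of significant nodes. A significant node may still contain null hypotheses. The false discovery rate (FDR) guarantee of DART therefore limits the number of such mixed nodes, through its Condition 4. Li et al. close with two goals: finite-sample error control, and a procedure that remains valid for misleading distances while gaining power from informative ones.

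We determine how much of the $\sqrt K$ gain such a procedure can keep. Suppose the P-values are independent, and about $s=m^{r+o(1)}$ one-sided Gaussian signals of mean $\mu$ fill nodes of size $K=o(s)$. The table gives the signal needed to find almost all of them while keeping the false discovery proportion (FDP) at level $\alpha$. The three rows evaluate power on the same data and differ only in where validity is required.

| Validity is required when | Discovery threshold |
|---|---|
| no node is mixed | $\sqrt{2\log(m/s)/K}$ |
| nodes may be mixed; all scores are unit-variance Gaussian | the same, together with $\mu s^{1/4}\to\infty$ |
| nodes may be mixed; alternatives are arbitrary | $\max\{\sqrt{2\log(m/s)/K},\ \log(1/\alpha)/\sqrt{2\log s}\}$ |

The last row corresponds to Li et al., who leave the alternative distributions unrestricted. In that row, robustness does not change the threshold when $K=o(\log^2m)$. When $K$ is a power of $m$, it raises the threshold by a power of $m$. In that regime the active nodes can be located long before the data can show that most of their members are non-null.

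Three lines of earlier work bear on these results.

- *Robust use of side information.* Masking (Lei and Fithian, 2018) and cross-weighting (Ignatiadis and Huber, 2021) control the FDR by withholding part of the data while learning where to reject. Our algorithm borrows this idea. DART2 (Xie and Li, 2024) adds a refining stage to DART and has an asymptotic FDR guarantee for misleading trees. The theorems for DART and DART2 assume $O(m^r)$ alternatives with $r<1/(K+1)$, where $K$ is the largest permitted node size. For fixed $r$ they thus concern bounded nodes, and neither gives a lower bound.

- *Sharp testing boundaries.* Abraham et al. (2024) show that the minimax multiple testing risk for sparse Gaussian means of size $\sqrt{2\log(m/s)}+b$ tends to $\bar\Phi(b)$. The first row of the table is essentially their result applied to nodes. Kou and Walther (2022) find the boundary for detecting the presence of block signals, which can be polynomially weak. Neither problem requires ruling out nulls inside a discovered block.

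- *Bounding the proportion of nulls.* Storey (2002) estimates this proportion by counting large P-values, and Meinshausen and Rice (2006) give confidence bounds. Gao and Roquain (2026) minimize Storey's estimator over its cutoff and prove optimality within a class of adaptive Benjamini–Hochberg (BH) procedures. Genovese and Wasserman (2004) show that a uniform component of the alternative density cannot be identified. One-sided Gaussian alternatives have no such component. Our lower bound quantifies how large an approximate one can go unnoticed, and it applies to all procedures. For Gaussian statistics we use moment matching, as Carpentier and Verzelen (2019) do for sparsity testing.

## 2. Preliminaries

We observe independent P-values $T_1,\dots,T_m\in(0,1]$, with scores $X_i=\bar\Phi^{-1}(T_i)$. Here $\Phi$ is the standard Gaussian distribution function and $\bar\Phi=1-\Phi$. A *configuration* specifies the laws of the P-values and the null set $\Omega_0$. A procedure, possibly randomized, returns $\mathcal R\subset[m]$, and
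$$\mathrm{FDP}=\frac{|\mathcal R\cap\Omega_0|}{|\mathcal R|\vee1},\qquad \mathrm{FDR}=\mathrm E(\mathrm{FDP}).$$

**Validity.** Fix $\alpha\in(0,1)$. A sequence of procedures is *FDP-valid* over a class of configurations if $\sup\Pr(\mathrm{FDP}>\alpha+\epsilon)\to0$ for every $\epsilon>0$. It is *FDR-valid* if $\limsup_m\sup\mathrm{FDR}\le\alpha$. Both suprema run over the class.

Our main class is $\mathcal P_\delta$, for $\delta\in[0,1)$. It allows any null set and any alternative laws, and requires
$$\Pr(T_i\le t)\le(1+\delta)t\qquad\text{for all } i\in\Omega_0,\ t\in[0,1].$$
The case $\delta=0$ is the usual super-uniform model. A positive $\delta$ allows a relative error in the null distribution, as in equation (1) of Li et al. (2023), except that we also impose the bound in the extreme left tail.

**Power.** We evaluate power in the *co-status model*, denoted by $\mathrm P$. A fixed partition divides $[m]$ into nodes of size $K$. Each node is active independently with probability $s/m$, and $\Omega$ is the union of the active nodes. Given $\Omega$, the scores are independent, with
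$$X_i\sim \mathrm N\big(\mu\, I(i\in\Omega),1\big),\qquad \mu>0.$$
Write $\mathrm{TPP}=|\mathcal R\cap\Omega|/s$, and call its expectation under $\mathrm P$ the *sensitivity*.

The *optimal sensitivity* is $v$ if every valid sequence has limiting sensitivity at most $v$ and some valid sequence attains $v$. Procedures in this definition may know $K$, $s$ and $\mu$.

## 3. Algorithm Description

The algorithm first proposes rejection sets by aggregating scores on a tree. It then audits those sets with a small random sample of P-values that took no part in the aggregation.

The input consists of the P-values, $\alpha$, $\delta$, and partitions $\mathcal A^{(1)},\dots,\mathcal A^{(L)}$ of $[m]$, where $L\le m$ and $m\ge3$. The partitions must not depend on the P-values. The layers of a DART tree are one choice. Set $\gamma=(\log m)^{-2}$ and $\lambda=(\log m)^{-1}$.

### 3.1 Screening on the Tree

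Independently draw $B_i\sim\mathrm{Bernoulli}(\gamma)$ and $\xi_i\sim \mathrm N(0,1)$. Hypothesis $i$ is *held out* if $B_i=1$. Put
$$Y_i=X_i\ \text{ if } B_i=0,\qquad Y_i=|\xi_i|\ \text{ if } B_i=1 .$$
The substitute $|\xi_i|$ is stochastically larger than any null score. Holding out a null hypothesis therefore cannot make its node less likely to be selected.

For $\ell\in[L]$ and $t\in\{1/m,2/m,\dots,m\}$, the *candidate* $S(\ell,t)$ is the union of the nodes of $\mathcal A^{(\ell)}$ on which the average of $Y$ is at least $t$.

### 3.2 Auditing the Candidates

A candidate with many nulls should contain many held-out P-values close to one. Define
$$W(S,\eta)=\sum_{i\in S}B_i\,I(T_i>1-\eta),\qquad U(S)=\min_{\eta}\frac{\lambda W(S,\eta)+5\log m}{\gamma(\eta-\delta)(1-e^{-\lambda})},\tag{1}$$
where the minimum is over $\eta\in\{1/m,2/m,\dots,1\}$ with $\eta>\delta$. We use $U(S)$ as an upper confidence bound on the number of nulls in $S$.

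**Algorithm 1: Audited aggregation.**

1. Form $Y$ and all candidates $S(\ell,t)$.
2. Keep the candidates with $U(S)\le\alpha|S|$.
3. Reject a kept candidate that maximizes $|S|-U(S)$. If none is kept, reject nothing.

## 4. Validity and Optimality

**Finite-sample control.** The audit needs no assumption on sparsity, signal strength or mixed nodes.

**Theorem 1** *For every configuration in $\mathcal P_\delta$, with probability at least $1-1/m$, all candidates satisfy $|S\cap\Omega_0|\le U(S)$. Hence Algorithm 1 has $\Pr(\mathrm{FDP}>\alpha)\le1/m$ and $\mathrm{FDR}\le\alpha+1/m$.*

For $m>1/\alpha$, running it at level $\alpha-1/m$ gives $\mathrm{FDR}\le\alpha$.

**Conditions for the power results.** The parameters $K$, $s$, $\mu$ and $\delta$ may depend on $m$.

- *Condition 1. Sparsity and many active nodes.* $s=m^{r+o(1)}$ for some $r\in(0,1)$, and $K=o(s)$.
- *Condition 2. Vanishing null error.* $\delta\to0$. We write $s_\delta=\min(s,1/\delta)$, with $s_0=s$.
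- *Condition 3. Limits.* For some $b\in[-\infty,\infty]$ and $c\in[0,\infty]$,
$$\sqrt K\mu-\sqrt{2\log(m/s)}\to b,\qquad \mu\sqrt{2\log s_\delta}\to c .$$

Condition 3 always holds along a subsequence. The results depend on the two numbers
$$\beta=\Phi(b),\qquad \rho=e^{-c}.$$
We will see that $\beta$ is the fraction of active nodes that can be located, and $\rho$ is the fraction of nulls that can be hidden inside them.

**Power when the nodes are trusted.** The benchmark is a node-level version of the boundary of Abraham et al. (2024).

**Lemma 2** *Under Conditions 1–3, the optimal sensitivity is $\beta$ among procedures that are FDP-valid over the configurations of $\mathcal P_0$ in which every node is entirely null or entirely alternative.*

**Power when the nodes are not trusted.** The next theorem is the main result.

**Theorem 3** *Assume Conditions 1–3.*

*(a) Among procedures that are FDP-valid over $\mathcal P_\delta$, the optimal sensitivity is $\beta$ if $\rho\le\alpha$, and $0$ if $\rho>\alpha$.*

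*(b) Among procedures that are FDR-valid over $\mathcal P_\delta$, the optimal sensitivity is*
$$\Psi=\begin{cases}\alpha,&\beta\le\rho,\\[2pt] \alpha\beta/\rho,&\beta>\rho\ge\alpha,\\[2pt] \dfrac{\alpha-\rho+(1-\alpha)\beta}{1-\rho},&\beta>\rho,\ \alpha>\rho.\end{cases}$$

*(c) Let a procedure also receive side information, and let it be valid over $\mathcal P_\delta$ uniformly in that input. Suppose $\rho>\alpha$. Even if the side information in the co-status model is $\Omega$ itself, the limiting sensitivity is $0$ under FDP-validity and at most $\alpha/\rho$ under FDR-validity.*

*(d) Suppose $\rho<\alpha$, and the partition of the co-status model is one of the inputs of Algorithm 1. Then the sensitivity of Algorithm 1 tends to $\beta$.*

Part (c) covers any distance matrix determined by the true alternatives. In part (b), the value $\alpha$ is attained without data, by rejecting everything with probability $\alpha$. The impossibility statements use only configurations with nonincreasing P-value densities, so assuming this shape does not help.

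**Corollary 4** *Assume Conditions 1 and 2, fix $\epsilon>0$, and let*
$$\mu^*=\max\left\{\sqrt{\frac{2\log(m/s)}{K}},\ \frac{\log(1/\alpha)}{\sqrt{2\log s_\delta}}\right\}.$$
*If $\mu\le(1-\epsilon)\mu^*$, every procedure that is FDP-valid over $\mathcal P_\delta$ has sensitivity tending to $0$. If $\mu\ge(1+\epsilon)\mu^*$ and the partition of the model is one of its inputs, Algorithm 1 has sensitivity tending to $1$.*

The threshold stops decreasing at node size
$$K^*=\frac{4\log(m/s)\,\log s_\delta}{\log^2(1/\alpha)}.$$
For $\delta=0$, a complete $M$-ary tree reaches this size after about $2\log_M\log m$ of its $\log_M m$ layers. A null error $\delta$ with $\log(1/\delta)=o(\log m)$ makes the gain stop at nodes of smaller order.

**Power when Gaussianity is trusted.** Let $\mathcal G$ be the class with independent $X_i\sim\mathrm N(\theta_i,1)$, arbitrary $\theta\in\mathbb R^m$, and $\Omega_0=\{i:\theta_i\le0\}$. In this class, hidden nulls increase the variance within a node. The price of robustness is then smaller, but it does not vanish.

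**Theorem 5** *Assume Conditions 1–3 and $\mu^2\sqrt{s/2}\to d\in[0,\infty]$.*

*(a) Among procedures that are FDP-valid over $\mathcal G$, the optimal sensitivity is $\beta$ if $d=\infty$, and $0$ if $d<\infty$.*

*(b) If $b=\infty$ and $d<\infty$, the optimal sensitivity among procedures that are FDR-valid over $\mathcal G$ is $\Phi(w)$, where*
$$w=\inf_{\alpha<\pi<1}\Big\{\Phi^{-1}(\alpha/\pi)+\frac{d\,\pi}{1-\pi}\Big\}.$$

## 5. Conclusion and Discussion

For independent P-values, both goals of Li et al. (2023) can be met together: Algorithm 1 has finite-sample control for every tree and gains power from a good one. In the co-status model with super-uniform nulls, it attains the threshold of a procedure that trusts the nodes, up to node size $K^*$. Beyond that size, no FDP-valid procedure improves the threshold further.

Two-sided P-values are more limited. For fixed $\mu$, the P-value $2\bar\Phi(|Z|)$ with $Z\sim \mathrm N(\pm\mu,1)$ has density $e^{-\mu^2/2}\cosh\{\mu\bar\Phi^{-1}(t/2)\}\ge e^{-\mu^2/2}$. A random fraction $e^{-\mu^2/2}$ of the alternatives can thus be made null without changing the law of the P-values. Sensitivity tending to one under FDP-validity then requires $\mu\ge\sqrt{2\log(1/\alpha)}$, whatever the node size. This is the identifiability obstruction of Genovese and Wasserman (2004).

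Our results have three limitations. The power formulas concern equal node sizes and equal means. The procedures for Theorem 3(b), for the boundary case $\rho=\alpha$ of Theorem 3(a), and for Theorem 5 use the model parameters. Finally, the constants in (1) were chosen for the proofs and are conservative at moderate $m$; we make no claim about empirical performance.

## Appendix A. Proofs of Main Theorems

Write $\nu=\sqrt K\mu$ and $Z_A=K^{-1/2}\sum_{i\in A}X_i$ for a node $A$, and let
$$u=\sqrt{2\log(m/s)+2\log\log m}=\sqrt{2\log(m/s)}+o(1).$$
Thus $\nu-u\to b$ and $e^{-u^2/2}=s/(m\log m)$.

We often use the following consequence of Chebyshev's inequality and $s/K\to\infty$. If the nodes independently have some property with probability $(p+o(1))s/m$, then the nodes with that property contain $(p+o_{\mathrm P}(1))s$ hypotheses. Also, $\mathrm E\big||\Omega|/s-1\big|\le\sqrt{K/s}\to0$.

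The next three lemmas assume Conditions 1–3. They are proved in Appendix B.

**Lemma 6 (Locating nodes)** *For every procedure and all $\epsilon,\epsilon'>0$,*
$$\mathrm P\big(\mathrm{TPP}>\beta+\epsilon,\ |\mathcal R\setminus\Omega|\le(1-\epsilon')|\mathcal R|\big)\to0 .$$

**Lemma 7 (Hiding nulls)** *Let $\pi=0$ or $0<\pi<\rho$. For large $m$ there is a law $\mathrm Q$ of $(\Omega,H,T)$, with $H\subset\Omega$, that has the following properties.*

*(1) Given $(\Omega,H)$, the P-values follow a configuration in $\mathcal P_\delta$ with alternative set $\Omega\setminus H$ and nonincreasing densities.*

*(2) The total variation distance between the laws of $(\Omega,T)$ under $\mathrm P$ and $\mathrm Q$ tends to $0$.*

*(3) Every procedure, even one that knows $\Omega$, satisfies $|\mathcal R\cap H|=\pi|\mathcal R\cap\Omega|+o_{\mathrm Q}(s)$.*

**Lemma 8 (A good candidate)** *Suppose $\beta>0$, $\rho<1$, and the partition of the model is an input of Algorithm 1. There is a candidate $S^*$, with nonrandom layer and threshold, such that*
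$$|S^*\cap\Omega|=\beta s+o_{\mathrm P}(s),\qquad |S^*\setminus\Omega|=o_{\mathrm P}(s),\qquad U(S^*)\le\rho\beta s+o_{\mathrm P}(s).$$

**Proof of Theorem 1.** Fix $(\ell,t,\eta)$ and put $a=(\eta-\delta)(1-e^{-\lambda})$. A null P-value exceeds $1-\eta$ with probability at least $\eta-\delta$, so
$$\mathrm E\,e^{-\lambda I(T_i>1-\eta)}\le1-a\qquad(i\in\Omega_0).$$

For a node $A\in\mathcal A^{(\ell)}$, let $A_0=A\cap\Omega_0$, and let $J_A$ indicate that $A$ is selected. Let $\varphi=\Pr(J_A=1\mid B_i,\,i\in A_0)$. A null score satisfies
$$\Pr(X_i\ge x)\le\min\{1,2\bar\Phi(x)\}=\Pr(|\xi_i|\ge x),$$
so $\varphi$ is nondecreasing in each $B_i$, $i\in A_0$.

Given these $B_i$, the held-out null P-values are independent of each other and of $J_A$. Hence
$$\mathrm E\big[J_Ae^{-\lambda W(A_0,\eta)}\big]\le \mathrm E\big[\varphi\,(1-a)^{\sum_{i\in A_0}B_i}\big]\le \mathrm E(J_A)(1-\gamma a)^{|A_0|}.$$
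The last step is Harris's (1960) inequality: a nondecreasing and a nonincreasing function of independent variables have nonpositive covariance. Since $1-\gamma a\le e^{-\gamma a}$, it follows that
$$\mathrm E\exp\big[J_A\{\gamma a|A_0|-\lambda W(A_0,\eta)\}\big]\le \mathrm E(1-J_A)+\mathrm E(J_A)=1 .$$

Different nodes are independent, and alternatives can only increase $W$. For $S=S(\ell,t)$ we obtain
$$\mathrm E\exp\{\gamma a|S\cap\Omega_0|-\lambda W(S,\eta)\}\le1 .$$
By Markov's inequality, the exponent exceeds $5\log m$ with probability at most $m^{-5}$. A union bound over at most $m^4$ triples $(\ell,t,\eta)$ completes the proof. ∎

**Proof of Lemma 2.** The law $\mathrm P$ is a mixture of configurations in the class. Lemma 6 with $\epsilon'<1-\alpha$ shows that an FDP-valid procedure has $\mathrm P(\mathrm{TPP}>\beta+\epsilon)\to0$. This gives the upper bound.

For $\beta>0$, apply the BH procedure at level $1/\log m$ to the node P-values $\bar\Phi(Z_A)$. The nodes are unmixed and have equal sizes, so the FDR is at most $1/\log m$ (Benjamini and Hochberg, 1995). Markov's inequality gives FDP-validity.

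Let $q=\beta s/(2m\log m)$. Since $\bar\Phi^{-1}(q)=u+o(1)$, there are $(\beta+o_{\mathrm P}(1))s/K$ active nodes with P-value at most $q$. With probability tending to one this number exceeds $q(m/K)\log m$, and then BH rejects all of them. ∎

**Proof of Theorem 3.** Solving a linear program in two variables gives
$$\Psi=\max\{x+\beta y:\ x,y\ge0,\ x+y\le1,\ x+\rho y\le\alpha\}.\tag{2}$$

*Impossibility in (a)–(c).* Fix $\epsilon>0$, and take $\pi$ and $\mathrm Q$ from Lemma 7. Since $\mathrm Q$ is a mixture of configurations in $\mathcal P_\delta$, the validity guarantees hold under $\mathrm Q$. The false discoveries under $\mathrm Q$ are $(\mathcal R\setminus\Omega)\cup(\mathcal R\cap H)$. On the event $\{\mathrm{TPP}>\epsilon\}$, therefore,
$$\mathrm{FDP}\ge\frac{|\mathcal R\cap H|}{|\mathcal R\cap\Omega|}=\pi+o_{\mathrm Q}(1).\tag{3}$$

Suppose $\rho>\alpha$ and take $\pi\in(\alpha,\rho)$. By (3) and Lemma 7(2), FDP-validity forces $\mathrm P(\mathrm{TPP}>\epsilon)\to0$. Likewise, FDR-validity forces $\limsup\mathrm P(\mathrm{TPP}>\epsilon)\le\alpha/\pi$. This argument allows the procedure to know $\Omega$. Letting $\epsilon\downarrow0$ and $\pi\uparrow\rho$ proves (c) and the case $\rho>\alpha$ of (a). The upper bound $\beta$ in (a) follows from Lemma 2.

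For (b), let
$$x_m=\mathrm P(\mathrm{TPP}>\beta+\epsilon),\qquad y_m=\mathrm P(\epsilon<\mathrm{TPP}\le\beta+\epsilon).$$
The sensitivity is at most $x_m+\beta y_m+\epsilon+o(1)$. Lemma 6, Lemma 7(2) and (3) give
$$\mathrm E_{\mathrm Q}(\mathrm{FDP})\ge(1-\epsilon')x_m+\pi y_m-o(1).$$
Let $\epsilon'\downarrow0$ and $\pi\uparrow\rho$, taking $\pi=0$ if $\rho=0$. Every limit point of $(x_m,y_m)$ is then feasible in (2). Since $\epsilon$ is arbitrary, the limiting sensitivity is at most $\Psi$.

*Attainment in (a) and (b).* If $\beta=0$ or $\rho=1$, the claimed values are $0$ and $\alpha$, and both are attained without data.

Otherwise, Lemma 8 provides a nonrandom sequence $\epsilon_m\to0$ with
$$\mathrm P\{U(S^*)\le(\rho+\epsilon_m)|S^*|\}\to1 .$$
Let $\mathcal R_0=S^*$ when this inequality holds, and $\mathcal R_0=\emptyset$ otherwise. Its sensitivity tends to $\beta$. By Theorem 1, it has $\Pr(\mathrm{FDP}>\rho+\epsilon_m)\le1/m$ throughout $\mathcal P_\delta$. This proves (a).

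For (b), take a maximizer $(x,y)$ of (2). Reject everything with probability $x$, use $\mathcal R_0$ with probability $y$, and otherwise reject nothing. The FDR is uniformly at most $x+\rho y+o(1)$, and the sensitivity tends to $x+\beta y$.

*Part (d).* By Theorem 1 and (a), the limiting sensitivity is at most $\beta$. We may therefore assume $\beta>0$. Since $\rho<\alpha$, Algorithm 1 keeps $S^*$ with probability tending to one. Its output then satisfies
$$|\mathcal R|-U(\mathcal R)\ge|S^*|-U(S^*)\ge(1-\rho)\beta s-o_{\mathrm P}(s).$$
By Lemma 7(2), the same holds under $\mathrm Q$. Under $\mathrm Q$, Theorem 1 shows that with probability tending to one the left side is at most the number of true discoveries. By Lemma 7(3), that number is
$$|\mathcal R\cap\Omega|-|\mathcal R\cap H|=(1-\pi)|\mathcal R\cap\Omega|+o_{\mathrm Q}(s).$$
Returning to $\mathrm P$, we get $\mathrm{TPP}\ge\beta(1-\rho)/(1-\pi)-o_{\mathrm P}(1)$. Let $\pi\uparrow\rho$, or take $\pi=0$ if $\rho=0$. ∎

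**Proof of Corollary 4.** It suffices to consider subsequences on which Condition 3 holds and the same term attains the maximum in $\mu^*$. Below the threshold, either $b=-\infty$ or $\rho>\alpha$, and Theorem 3(a) applies. Above it, $b=\infty$ and $\rho<\alpha$, and Theorem 3(d) applies. ∎

**Proof of Theorem 5.**

*Impossibility.* The upper bound $\beta$ in (a) follows from Lemma 6, because $\mathrm P$ is a mixture of configurations in $\mathcal G$.

Now let $d<\infty$, so that $\mu\to0$. Fix $\pi\in(\alpha,1)$ and put $\mu'=\mu/(1-\pi)$. Define $\mathrm Q$ by drawing $\Omega$ as under $\mathrm P$ and placing each $i\in\Omega$ in $H$ independently with probability $\pi$. Set $\theta_i=\mu'$ on $\Omega\setminus H$ and $\theta_i=0$ elsewhere.

Given $(\Omega,X)$, the events $\{i\in H\}$, $i\in\Omega$, are independent, with probabilities
$$\frac{\pi}{\pi+(1-\pi)\exp(\mu'X_i-\mu'^2/2)}.$$
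These converge to $\pi$ in mean. The calculation (5) in Appendix B then gives $|\mathcal R\cap H|=\pi|\mathcal R\cap\Omega|+o_{\mathrm Q}(s)$, so (3) holds.

For $i\in\Omega$, the variable $\zeta=\theta_i-\mu$ is $O(\mu)$, with mean zero and variance $v=\mu^2\pi/(1-\pi)$. With $G_i=X_i-\mu$, the likelihood ratio of $\mathrm Q$ to $\mathrm P$ for coordinate $i$ is
$$\Lambda_i=\mathrm E_\zeta\, e^{\zeta G_i-\zeta^2/2}=1+\frac v2(G_i^2-1)+r_i .$$
By the Hermite expansion, $r_i$ has mean zero under $\mathrm P$ and variance $\sum_{j\ge3}(\mathrm E\zeta^j)^2/j!=O(\mu^6)=o(1/s)$.

Let $\sigma=d\pi/(1-\pi)$. Then $\sqrt s(\Lambda_i-1)-\sigma(G_i^2-1)/\sqrt2\to0$ in $L^2(\mathrm P)$. Since $|\Omega|/s\to1$, we have under $\mathrm P$
$$\sum_{i\in\Omega}(\Lambda_i-1)\Rightarrow\mathrm N(0,\sigma^2),\qquad \sum_{i\in\Omega}(\Lambda_i-1)^2\to\sigma^2,\qquad \max_{i\in\Omega}|\Lambda_i-1|\to0,$$
the last two in probability. The log likelihood ratio of $(\Omega,X)$ therefore converges in law to $\mathrm N(-\sigma^2/2,\sigma^2)$ under $\mathrm P$. By Le Cam's lemmas (van der Vaart, 1998, Chapter 6), the two sequences of laws are mutually contiguous, and the limit under $\mathrm Q$ is $\mathrm N(\sigma^2/2,\sigma^2)$.

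Let $F=\{\mathrm{TPP}>\epsilon\}$. Under FDP-validity, (3) gives $\mathrm Q(F)\to0$, and contiguity gives $\mathrm P(F)\to0$. Under FDR-validity, (3) gives $\limsup\mathrm Q(F)\le\alpha/\pi$. The Neyman–Pearson lemma then gives
$$\limsup\mathrm P(F)\le\Phi\{\Phi^{-1}(\alpha/\pi)+\sigma\}.$$
Taking the infimum over $\pi$ and letting $\epsilon\downarrow0$ proves the upper bounds.

*The procedure.* Two cases remain: $d=\infty$ with $\beta>0$, and $d<\infty$ with $b=\infty$. In both, $\nu^2$ is at least a constant multiple of $\log m$.

We split each node statistic by adding Gaussian noise, as in Rasines and Young (2023). Let $\tau^2=(\log m)^{-3/4}$, draw independent $\xi_A\sim\mathrm N(0,1)$, and put
$$Z_A'=Z_A+\tau\xi_A,\qquad Z_A''=Z_A-\xi_A/\tau,\qquad V_A=\sum_{i\in A}(X_i-\bar X_A)^2,$$
where a bar denotes a node average. These three variables are independent under every $\theta$.

Let $S$ be the union of the nodes with $Z_A'\ge u\sqrt{1+\tau^2}$, and let $k=|S|/K$. Since $u\tau^2\to0$, under $\mathrm P$ we have $|S\cap\Omega|/s\to\beta$ in probability and $\mathrm E|S\setminus\Omega|\le s/\log m$.

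Reject $S$ if the following three checks pass, and otherwise reject nothing. Sums run over the selected nodes.

1. $\big||S|/s-\beta\big|\le\epsilon_m$.
2. $\sum_A(Z_A''-\nu)^2\le\epsilon_m^2\mu^2|S|$.
3. $\sum_AV_A\le|S|-k+w_m\sqrt{2|S|}$.

Here $\epsilon_m\ge(\log m)^{-1/10}$ tends to zero slowly enough that check 1 passes with $\mathrm P$-probability tending to one. We set $w_m=(s\mu^4)^{1/4}$ if $d=\infty$, and $w_m=w$ otherwise. Note that
$$1+\tau^{-2}=o(\epsilon_m^2\nu^2).\tag{4}$$

*Sensitivity.* Condition on $\Omega$ and $Z'$ under $\mathrm P$. The sum in check 2 has mean $k(1+\tau^{-2})+\mu^2|S\setminus\Omega|$, which is $o_{\mathrm P}(\epsilon_m^2\mu^2|S|)$. So check 2 passes with probability tending to one.

The sum in check 3 is central chi-square with $|S|-k$ degrees of freedom. If $d=\infty$, it passes with probability tending to one. If $d<\infty$, then $K=\nu^2/\mu^2\to\infty$, and it passes with probability tending to $\Phi(w)$. The sensitivities are thus as claimed.

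*Validity.* Fix any $\theta$, condition on $Z'$, and suppose check 1 passes. All error terms below are uniform in $\theta$ and $Z'$. Let $\pi=|S\cap\Omega_0|/|S|$. Only $\pi>\alpha$ needs attention.

By (4) and Markov's inequality, $\sum_A(Z_A''-\sqrt K\bar\theta_A)^2\le\epsilon_m^2\mu^2|S|$ with probability $1-o(1)$. By the triangle inequality, check 2 therefore passes with probability $o(1)$ unless
$$\sum_AK(\bar\theta_A-\mu)^2\le4\epsilon_m^2\mu^2|S| .$$
Assume this inequality. Let $e_i=\theta_i-\bar\theta_A$ for $i\in A$, and let $D=\sum_{i\in S}e_i^2$. We have $\sum_{i\in S}e_i=0$, and $\theta_i\le0$ on $\Omega_0$. Two applications of the Cauchy–Schwarz inequality give
$$(\pi-2\epsilon_m)\mu|S|\le-\sum_{i\in S\cap\Omega_0}e_i=-\sum_{i\in S}e_i\{I(i\in\Omega_0)-\pi\}\le\sqrt{D|S|\pi(1-\pi)} .$$
For large $m$, this implies $\pi<1$ and
$$D\ge(1-2\epsilon_m/\alpha)^2\,\mu^2|S|\,\frac{\pi}{1-\pi}.$$

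The sum in check 3 is chi-square with noncentrality $D$. It has mean $|S|-k+D$ and variance at most $2|S|+4D$.

If $d=\infty$, then $D/(w_m\sqrt{|S|})\to\infty$. By Chebyshev's inequality, check 3 passes with probability $o(1)$. This proves FDP-validity.

If $d<\infty$, check 3 passes with probability $\Phi(w-D/\sqrt{2|S|})+o(1)$. This follows from the central limit theorem for $D=O(\sqrt{|S|})$, and extends uniformly to all $D$ by stochastic monotonicity. The conditional FDR is therefore at most
$$\pi\,\Phi\Big(w-\frac{d\,\pi}{1-\pi}\Big)+o(1)\le\alpha+o(1),$$
by the definition of $w$. ∎

## Appendix B. Proofs of Lemmas

**Proof of Lemma 6.** If $b=\infty$, the claim follows from $|\Omega|/s\to1$. Suppose $b<\infty$, and let $u_0^2=2\log\{m/(s\log m)\}$, so that $u_0=u+o(1)$.

Call a node *prominent* if its likelihood ratio $\exp(\nu Z_A-\nu^2/2)$ exceeds $e^{u_0^2/2}$. An active node is prominent with probability
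$$\Phi\Big(\frac{\nu^2-u_0^2}{2\nu}\Big)\to\beta .$$
For $b=-\infty$, this holds because the argument is at most $\nu-u_0$ when $\nu<u_0$. Prominent active nodes thus contain $\beta s+o_{\mathrm P}(s)$ hypotheses.

For large $m$, a node that is not prominent has posterior probability at most $2/\log m$ of being active. Hence the number of rejected alternatives in such nodes, multiplied by $I(|\mathcal R|\le Cs)$, has expectation at most $2Cs/\log m$. It follows that
$$\mathrm P(\mathrm{TPP}>\beta+\epsilon,\ |\mathcal R|\le Cs)\to0$$
for every fixed $C$. Finally, $|\mathcal R\setminus\Omega|\le(1-\epsilon')|\mathcal R|$ implies $|\mathcal R|\le|\Omega|/\epsilon'$, and $|\Omega|\le2s$ with probability tending to one. ∎

**Proof of Lemma 7.** For $\pi=0$, take $H=\emptyset$ and $\mathrm Q=\mathrm P$. Otherwise $c<\infty$, so $\mu\to0$.

The alternative P-values have the decreasing density $f(t)=\exp\{\mu\bar\Phi^{-1}(t)-\mu^2/2\}$. The set $\{f<\pi\}$ has length
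$$\omega=\bar\Phi\Big(\frac{\log(1/\pi)}{\mu}-\frac\mu2\Big).$$
Since $\log(1/\pi)>c$, the argument eventually exceeds $(1+\epsilon)\sqrt{2\log s_\delta}$ for some $\epsilon>0$. Hence $\omega=o(1/s_\delta)$.

*Thinning.* Draw $(\Omega,T)$ from $\mathrm P$. Then place each $i\in\Omega$ in $H$ independently with probability $h_i=\min\{1,\pi/f(T_i)\}$. Call the resulting law $\mathrm Q_0$.

Given $(\Omega,H)$, the P-values are independent. They are uniform outside $\Omega$. On $\Omega\setminus H$ their density is proportional to $(f-\pi)_+$, and on $H$ it is
$$g=\frac{\min(f,\pi)}{\int_0^1\min(f,\pi)} .$$
All these densities are nonincreasing. The denominator of $g$ lies between $\pi(1-\omega)$ and $\pi$. So $g\le1/(1-\omega)$ everywhere, and $g\ge1$ outside a set of length $\omega$.

*The rejected fraction.* Since $\mu\to0$, we have $f(T_i)\to1$ in probability for $i\in\Omega$. Thus $\mathrm E(|h_i-\pi|\mid i\in\Omega)\to0$. Conditioning on $(\Omega,T)$ and on the procedure's own randomness gives
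$$\mathrm E\Big||\mathcal R\cap H|-\pi|\mathcal R\cap\Omega|\Big|\le\mathrm E\sqrt{|\Omega|}+\mathrm E\sum_{i\in\Omega}|h_i-\pi|=o(s).\tag{5}$$
So $\mathrm Q_0$ has properties (2) and (3).

*Making $H$ null.* If $s_\delta=1/\delta$, then $\omega=o(\delta)$, and $g\le1+\delta$ for large $m$. Thus $g$ is a permitted null density, and we take $\mathrm Q=\mathrm Q_0$.

Otherwise $s_\delta=s$. Define $\mathrm Q$ by keeping the law of $(\Omega,H)$ and replacing $g$ with the uniform density. These two densities are within $\omega$ in total variation. Hence $\mathrm Q$ and $\mathrm Q_0$ are within $\omega\,\mathrm E|H|\le\omega s\to0$. Properties (2) and (3) carry over, and (1) holds by construction. ∎

**Proof of Lemma 8.** Since $c>0$ and $s_\delta\le m$, we have $1/\mu=O(\sqrt{\log m})$. Use the partition of the model, and let $t^*$ be the smallest grid threshold that is at least $\gamma+u/\sqrt K$. Let $S^*$ be the resulting candidate. Let $C_0$ and $C_1$ count the held-out hypotheses in $S^*\setminus\Omega$ and $S^*\cap\Omega$, respectively.

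*Inactive nodes.* For $z\ge0$,
$$\mathrm E\,e^{z|\xi_i|}=2\Phi(z)e^{z^2/2}\le\min(2,1+z)\,e^{z^2/2}.$$
In an inactive node, therefore, $\mathrm E\,e^{zY_i}\le e^{\gamma z+z^2/2}$. Chernoff's bound with $z=u/\sqrt K$ shows that the node is selected with probability at most $e^{-u^2/2}=s/(m\log m)$. Conditioning on one given member being held out at most doubles this bound. Hence
$$\mathrm E|S^*\setminus\Omega|\le \frac{s}{\log m},\qquad \mathrm E\,C_0\le\frac{2\gamma s}{\log m}.$$

*Active nodes.* For an active node $A$, write
$$K^{-1/2}\sum_{i\in A}Y_i=Z_A+\Delta_A,\qquad \Delta_A=K^{-1/2}\sum_{i\in A}B_i(|\xi_i|-X_i),$$
where $Z_A\sim\mathrm N(\nu,1)$. With $a_m=\nu(\log m)^{-3/2}$, we have
$$\mathrm E|\Delta_A|\le\gamma\sqrt K(2+\mu)=O(a_m),\qquad \sqrt K\,t^*=u+O(a_m)+o(1).$$
If $b$ is finite, then $a_m\to0$. If $b=\infty$, then $a_m=o(\nu-u)$. In both cases the node is selected with probability tending to $\beta$. This gives $|S^*\cap\Omega|=\beta s+o_{\mathrm P}(s)$.

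*Held-out alternatives.* In all cases $\mathrm E\,C_1\le\gamma s$. Suppose now that $c<\infty$. Then $\mu\to0$ and $\nu\to\infty$, so $K\to\infty$. Conditioning on one given member being held out adds at most $(2+\mu)/\sqrt K=o(1)$ to the bound on $\mathrm E|\Delta_A|$. Hence $\mathrm E\,C_1=(\beta+o(1))\gamma s$.

Independence across nodes gives
$$\mathrm{Var}(C_1)\le(s/K)(\gamma K+\gamma^2K^2)=o(\gamma^2s^2).$$
Thus $C_1=(\beta+o_{\mathrm P}(1))\gamma s$ when $c<\infty$.

*The audit.* Fix $\kappa\in(0,1)$, and let $\eta$ be the smallest grid point that is at least $s_\delta^{-\kappa}$. Then $\eta\le2s_\delta^{-\kappa}$, $\delta/\eta\to0$, and $\bar\Phi^{-1}(\eta)\sim\sqrt{2\kappa\log s_\delta}$.

An alternative P-value exceeds $1-\eta$ with probability at most $\eta f(1-\eta)$, where
$$f(1-\eta)\le\exp\{-\mu\bar\Phi^{-1}(\eta)\}\to\rho^{\sqrt\kappa}.$$
Given $(\Omega,B,Y)$, the set $S^*$ is fixed, and the held-out P-values are independent with their original laws. The conditional mean of $W(S^*,\eta)$ is therefore at most
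$$\eta\{C_0+f(1-\eta)C_1\}\le\big(\rho^{\sqrt\kappa}\beta+o_{\mathrm P}(1)\big)\gamma\eta s .$$
For $c=\infty$, this step uses only $C_1=O_{\mathrm P}(\gamma s)$.

The conditional variance is at most the conditional mean, and $\gamma\eta s\ge\gamma s^{1-\kappa}\to\infty$. So $W(S^*,\eta)$ itself satisfies the same upper bound. Substituting into (1),
$$U(S^*)\le(1+o(1))\Big\{\frac{W(S^*,\eta)}{\gamma\eta}+5s^\kappa\log^4m\Big\}\le\big(\rho^{\sqrt\kappa}\beta+o_{\mathrm P}(1)\big)s .$$
Letting $\kappa\uparrow1$ completes the proof. ∎
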